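# The Iteration Bound for Totally Corrective Boosting by One-Variable Calculus

Claude

*Autonomous unpublished manuscript*

Boosting, Margins, Iteration Bounds, Relative Entropy

## Abstract

We consider TotalBoost$_\nu$, the boosting algorithm that reweights $N$ examples by minimizing a relative entropy subject to edge constraints on all past hypotheses. Warmuth, Liao and Rätsch showed that it stops within $\lceil 2\ln N/\nu^2\rceil$ iterations. Their proof invokes the Generalized Pythagorean Theorem for Bregman divergences and a strict form of Pinsker's inequality.

We prove the same bound with neither tool. On the line segment joining two consecutive distributions, the objective starts with non-negative slope and has second derivative at least $\nu^2$, so it rises by at least $\nu^2/2$. The proof needs only one-variable calculus and one application of the Cauchy–Schwarz inequality.

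## 1. Introduction

In this paper we ask how little is needed to bound the number of iterations of a totally corrective boosting algorithm. Such algorithms go back to Kivinen and Warmuth (1999). Warmuth et al. (2006) combined them with the adaptive edge bound of Rätsch and Warmuth (2005) to obtain TotalBoost$_\nu$, and their main theorem is the iteration bound $\lceil 2\ln N/\nu^2\rceil$.

Their proof, which parallels a mistake bound of Long and Wu (2005), measures the progress of an iteration through a chain of three comparisons. The Generalized Pythagorean Theorem (Bregman, 1967) compares the increase of the objective with the divergence between consecutive distributions. Pinsker's inequality compares that divergence with their $\ell_1$ distance. Hölder's inequality compares that distance with the drop in the edge. The projection method was carried over to soft margins by Warmuth et al. (2007), and the same three steps appear in a recent analysis of sequential maximum entropy prediction (Shen et al., 2026, Theorem 2.1). The analyses based on Fenchel duality (Shalev-Shwartz & Singer, 2010; Mitsuboshi et al., 2022) concern other boosting algorithms.

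The closest relatives of our argument are in convex optimization. Level methods are analyzed by showing that a strongly convex function grows between its successive constrained minimizers (Ben-Tal & Nemirovski, 2005). The negative entropy is strongly convex in the $\ell_1$ norm (Beck & Teboulle, 2003), as one sees by applying Cauchy–Schwarz to its Hessian (Nesterov, 2005). That computation is also a known way of proving Pinsker's inequality.

We borrow both ideas and claim no new inequality. Our contribution is to apply the Hessian computation to the algorithm's own objective, on one segment, with the weak hypothesis as the second vector in Cauchy–Schwarz. This leads directly from the drop in the edge to the increase of the objective. The two intermediate quantities disappear, together with the theorems that relate them, and no cited lemma takes their place.

## 2. Preliminaries

There are $N\ge 2$ examples $(\mathbf x_n,y_n)$ with labels $y_n\in\{\pm1\}$, and an accuracy parameter $\nu>0$. (The condition $N\ge2$ is implicit in the original theorem, whose bound would otherwise be zero.) A weak hypothesis $h^t$ takes values in $[-1,1]$. We record it as the vector $\mathbf u^t\in[-1,1]^N$ with components $u^t_n=y_nh^t(\mathbf x_n)$. Its *edge* under a distribution $\mathbf d$ on the examples is $\mathbf d\cdot\mathbf u^t$. The *margin* of a convex combination $\sum_q\alpha_qh^q$ is $\min_n\sum_q\alpha_qu^q_n$. The *relative entropy* is
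$$\Delta(\mathbf d,\mathbf d^1)=\sum_n d_n\ln\frac{d_n}{d^1_n},\qquad\text{with } 0\ln0=0 .$$

**Algorithm 1** TotalBoost$_\nu$ (Warmuth et al., 2006)

1. Start with $d^1_n=1/N$ for all $n$.
2. For $t=1,2,\dots$
   - (a) Give $\mathbf d^t$ to the weak learner and receive $h^t$, whose edge is $\gamma_t=\mathbf d^t\cdot\mathbf u^t$.
   - (b) Put $\widehat\gamma_t=(\min_{q\le t}\gamma_q)-\nu$.
   - (c) Let $\mathbf d^{t+1}$ minimize $\Delta(\mathbf d,\mathbf d^1)$ among the distributions with $\mathbf d\cdot\mathbf u^q\le\widehat\gamma_t$ for all $q\le t$.
   - (d) If there is no such distribution, or if $\mathbf d^{t+1}$ has a zero component, put $T=t$ and break.
3. Return a convex combination of $h^1,\dots,h^T$ of largest margin.

**Assumption on the weak learner:** The weak learner has *guarantee* $g$ if $\gamma_t\ge g$ always holds. When $g$ is known, one may use $\widehat\gamma_t=g-\nu$ in step (b), which gives the variant TotalBoost$^g_\nu$. The iteration bound for TotalBoost$_\nu$ needs no guarantee.

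## 3. Termination Guarantees

We first recall from Warmuth et al. (2006) why the output has margin at least $g-\nu$. The proof of the iteration bound does not depend on this section.

By von Neumann's minimax theorem, the margin of the output is
$$\max_{\boldsymbol\alpha}\min_n\sum_{q\le T}\alpha_qu^q_n=\min_{\mathbf d}\max_{q\le T}\mathbf d\cdot\mathbf u^q,$$
where $\boldsymbol\alpha$ and $\mathbf d$ range over probability vectors. Suppose this value were below $\widehat\gamma_T$. Then some distribution would satisfy all constraints of iteration $T$ strictly, and mixing in a little of $\mathbf d^1$ would give a feasible $\mathbf w$ with positive components.

But such a $\mathbf w$ prevents a break. The problem is feasible, and a point with a zero component cannot be its minimizer, because the objective has slope $-\infty$ there in the direction of $\mathbf w$. Hence the margin is at least $\widehat\gamma_T\ge g-\nu$.

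## 4. Iteration Bound

We now follow the objective along the straight line from $\mathbf d^t$ to $\mathbf d^{t+1}$. The old constraints control its initial slope, and the new constraint controls its second derivative.

**Theorem 1** *TotalBoost$_\nu$ performs at most $\lceil 2\ln N/\nu^2\rceil$ iterations.*

**Proof** Consider an iteration $t$ in which the algorithm does not break. For $0\le s\le1$ let
$$\boldsymbol\delta=\mathbf d^{t+1}-\mathbf d^t,\qquad \mathbf p(s)=\mathbf d^t+s\boldsymbol\delta,\qquad \varphi(s)=\Delta(\mathbf p(s),\mathbf d^1).$$
Each $\mathbf p(s)$ is a distribution with positive components, so $\varphi$ is smooth.

The edge bound never increases, so $\mathbf d^{t+1}$ satisfies the linear constraints under which $\mathbf d^t$ was the minimizer. Hence so does every $\mathbf p(s)$, and $\varphi'(0)\ge0$. (For $t=1$, simply $\varphi'(0)=\sum_n\delta_n=0$.)

The edge of $h^t$ falls from $\gamma_t$ at $\mathbf d^t$ to at most $\gamma_t-\nu$ at $\mathbf d^{t+1}$. By Cauchy–Schwarz and $(x\ln x)''=1/x$,
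$$\nu^2\le\Big(\sum_nu^t_n\delta_n\Big)^2\le\underbrace{\sum_np_n(s)\,(u^t_n)^2}_{\le\,1}\;\cdot\;\underbrace{\sum_n\frac{\delta_n^2}{p_n(s)}}_{=\,\varphi''(s)} .\tag{1}$$
Therefore $\varphi'(s)\ge\nu^2s$, and the iteration raises the objective by $\varphi(1)-\varphi(0)\ge\nu^2/2$.

The objective starts at zero, so after $k$ iterations without a break,
$$\frac{k\nu^2}{2}\le\Delta(\mathbf d^{k+1},\mathbf d^1)=\ln N+\sum_nd^{k+1}_n\ln d^{k+1}_n<\ln N,\tag{2}$$
because $0<d^{k+1}_n<1$. This is impossible for $k=\lceil 2\ln N/\nu^2\rceil$. ■

The strict inequality in (2) gives the exact ceiling even when $2\ln N/\nu^2$ is an integer. The original proof obtains this from the strict form of Pinsker's inequality.

The proof uses only two properties of the edge bounds: they do not increase, and $\widehat\gamma_t\le\gamma_t-\nu$. It therefore applies verbatim to TotalBoost$^g_\nu$. Uniformity of $\mathbf d^1$ enters only in (2). For any $\mathbf d^1$ with positive components we have $d^{k+1}_n/d^1_n<1/\min_j d^1_j$, so the theorem holds with $\ln(1/\min_jd^1_j)$ in place of $\ln N$.

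## 5. Conclusion

The iteration bound follows from the two facts $\varphi'(0)\ge0$ and $\varphi''\ge\nu^2$. The original proof is also brief once its two cited theorems are granted. The saving is in the complete argument, which is now about as long as a proof of Pinsker's inequality alone.

There is little room for a further saving in any proof that establishes the gain of $\nu^2/2$ per iteration for every initial distribution, because that statement contains Pinsker's inequality. Indeed, for positive distributions $\mathbf w\ne\mathbf d^1$, take $\mathbf u^1=\operatorname{sign}(\mathbf d^1-\mathbf w)$ and $\nu=\|\mathbf d^1-\mathbf w\|_1$. Then $\mathbf w$ is feasible in the first iteration, which by Section 3 does not break. The gain gives $\Delta(\mathbf w,\mathbf d^1)\ge\Delta(\mathbf d^2,\mathbf d^1)\ge\frac12\|\mathbf d^1-\mathbf w\|_1^2$.

The argument also covers the totally corrective LogitBoost of Warmuth et al. (2006), whose objective has the additional term $\sum_n(1-d_n)\ln\frac{1-d_n}{1-d^1_n}$. This term is convex, so it can only increase $\varphi''$. Its value and its slope along the simplex vanish at $\mathbf d^1$. For uniform $\mathbf d^1$ it is at most $(N-1)\ln\frac N{N-1}<1$. The same proof thus gives the bound $\lceil2(\ln N+1)/\nu^2\rceil$.

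Finally, keeping the hypothesis inside (1) gives a sharper bound for TotalBoost$_\nu$ when the guarantee satisfies $g\ge\nu$. Since $\varphi$ is non-decreasing, we may shorten the segment so that it ends where the edge equals $\gamma_t-\nu$. Then $m=\mathbf p(s)\cdot\mathbf u^t\ge g-\nu\ge0$ throughout. As $\sum_n\delta_n=0$, we may replace $u^t_n$ by $u^t_n-m$ in (1), which bounds the first factor by $1-m^2\le1-(g-\nu)^2$. The number of iterations is therefore at most
$$\left\lceil\frac{2\,\big(1-(g-\nu)^2\big)\ln N}{\nu^2}\right\rceil .$$
A factor of this kind is known for corrective boosting with a fixed target margin (Rätsch & Warmuth, 2005).

## References

Beck, A., & Teboulle, M. (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, *31*, 167–175.

Ben-Tal, A., & Nemirovski, A. (2005). Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, *102*, 407–456.

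Bregman, L. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Math. and Math. Physics*, *7*, 200–217.

Kivinen, J., & Warmuth, M. K. (1999). Boosting as entropy projection. *COLT'99*.

Long, P. M., & Wu, X. (2005). Mistake bounds for maximum entropy discrimination. *NIPS'04* (pp. 833–840).

Mitsuboshi, R., Hatano, K., & Takimoto, E. (2022). Boosting as Frank-Wolfe. arXiv:2209.10831.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, *103*, 127–152.

Rätsch, G., & Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *J. Mach. Learn. Res.*, *6*, 2131–2152.

Shalev-Shwartz, S., & Singer, Y. (2010). On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. *Machine Learning*, *80*, 141–163.

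Shen, F., Panigrahi, D., & Roy, S. (2026). Selectivity estimation for linear queries via online learning. arXiv:2607.02895.

Warmuth, M. K., Glocer, K., & Rätsch, G. (2007). Boosting algorithms for maximizing the soft margin. *NIPS'07* (pp. 1585–1592).

Warmuth, M. K., Liao, J., & Rätsch, G. (2006). Totally corrective boosting algorithms that maximize the margin. *Proc. 23rd ICML*.
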